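# Local Resolution of the Bayesian Posterior for Severely Ill-posed Inverse Problems with Partial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function of $p$ variables is smoothed by a Fourier multiplier of size $\exp(-s|j|^b)$ and observed, in small Gaussian noise, on a window $\omega$ only. For a Gaussian prior, we ask which frequencies the posterior has learnt at a given point. If $b<1$ the unknown is not identifiable. If $b>1$ the window has no effect to leading order. If $b=1$, the case of the Cauchy problems for the Laplace and Helmholtz equations, the posterior acts as a spectral cut-off whose level depends on position and direction. We show that this level is given by the boundary derivative of an extremal plurisubharmonic function. We deduce the exact asymptotics of the posterior covariance, the exact minimax constant over Sobolev balls, and scalings of the prior which attain it.

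## 1 Introduction

Let $\mathbb T$ be the $p$-dimensional torus and let $\mathcal L$ be a Fourier multiplier whose eigenvalues decay like $\exp(-s|j|^b)$. Given an open set $\omega\subset\mathbb T$, we wish to recover $u$ from

$$d=\Big(\mathcal Lu+\tfrac1{\sqrt n}\,\eta\Big)\Big|_{\omega},\tag{1.1}$$

where $\eta$ is Gaussian noise and $n\to\infty$.

For $\omega=\mathbb T$ and a stationary Gaussian prior, the problem splits into scalar problems. Agapiou, Stuart and Zhang [2] analysed this diagonal model for all $s,b>0$, extending the work [14] on the heat equation. The data determine the coefficients of $u$ up to a cut-off $J$ of order $(\ln n)^{1/b}$, and the remaining coefficients essentially keep their prior law. The example in [2] is the Cauchy problem for the Helmholtz equation, with data on an entire side of a rectangle. If only part of that side is accessible, no coefficient is observed by itself, and the uncertainty need not be the same everywhere. We ask what then becomes of the cut-off $J$.

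Later work on posterior contraction covers non-conjugate priors [19, 13], non-commuting operators under link conditions [16], and observations on a grid filling the domain [10]. These results concern rates. Exact minimax constants are known for full data [8, 9]. For partial Cauchy data there are logarithmic stability estimates [3]. Harmonic measure is also known to give the Hölder exponent of continuation at *interior* points [7, 21], but this exponent vanishes on the boundary which carries $u$. Closest to our question is the solution of Kolmogorov's width problem by Zakharyuta and Nivoche [18]; see also [4]. It counts, by a relative capacity, the holomorphic degrees of freedom which can be seen from a compact set at a given precision. To describe the posterior we must also locate these degrees of freedom in position and frequency. To our knowledge this has not been done, even for $p=1$.

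We find a continuous function $\kappa(x,\theta)\in(0,1]$ such that, at the point $x$ and in the direction $\theta$, the data resolve the frequencies below $\kappa(x,\theta)J$ and no others. In particular, if the prior has eigenvalues $\tau^2|j|^{-2\alpha}$, then

$$\operatorname{Var}\big(u(x)\mid d\big)\sim\frac{\tau^2}{2\alpha-p}\int_{|\theta|=1}\big(\kappa(x,\theta)J\big)^{p-2\alpha}\,d\theta,\qquad J=\Big(\frac{\ln(n\tau^2)}{2s}\Big)^{1/b},\tag{1.2}$$

uniformly in $x$. For $b>1$ we have $\kappa\equiv1$. For $b=1$, $\kappa$ is the normalized boundary derivative of the relative extremal function of $\overline\omega$ in the tube $|\operatorname{Im}z|<s$. For $b<1$ no such formula holds.

Several ideas in the proofs are borrowed. The correspondence between the boundary of the tube and pairs $(x,\theta)$ goes back to Boutet de Monvel [6]. Pairing an extremal function with a $\bar\partial$-construction is a standard method for Bergman kernel asymptotics; see [5]. The case $b>1$ uses a spectral inequality in the manner of Lebeau and Robbiano [15], and the threshold $b=1$ is familiar from the control of fractional heat equations [17].

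Section 2 sets up the model and defines $\kappa$. Section 3 proves the local cut-off law (Theorem 3.1) and its consequences for the posterior covariance and mean (Theorem 3.2). Section 4 treats the bias, the trace of the covariance and the exact contraction rate (Theorems 4.1–4.3). It ends with three technical lemmas, which depend on none of the theorems. Section 5 computes $\kappa$ for the Helmholtz example of [2].

## 2 Notation and Problem Setting

### 2.1 Notation

We give $\mathbb T=\mathbb R^p/2\pi\mathbb Z^p$ its normalized measure, and identify sets and functions on $\mathbb T$ with their periodic lifts. Let $H=L^2(\mathbb T)$ and $e_j(x)=e^{ij\cdot x}$ for $j\in\mathbb Z^p$. Put $u_j=\langle u,e_j\rangle$ and $[j]=\max(1,|j|)$. The space $H^\gamma$ has norm

$$\|u\|_\gamma^2=\sum_j[j]^{2\gamma}|u_j|^2 .$$

The unknown and the noise are real, and operators are extended linearly to complex functions. The projection onto the frequencies $|j|\le t$ is $\Pi_t$.

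The unit sphere $S\subset\mathbb R^p$ carries surface measure $d\theta$ (counting measure if $p=1$), and $\hat\xi=\xi/|\xi|$. For $z\in\mathbb C^p$ we write $y=\operatorname{Im}z$. We abbreviate plurisubharmonic to psh. Constants denoted by $M$ do not depend on $n$ or $\tau$ and may change between formulae. A quantity is $O(J^{-\infty})$ if it is $O(J^{-q})$ for every $q$.

We use the following two standard results.

**(GN)** [1, Chapter 5]. If $Q\subset\mathbb R^p$ is an open parallelepiped and $q>p/2$ is an integer, then
$$\sup_Q|f|\le M\|f\|_{L^2(Q)}^{1-p/(2q)}\|f\|_{H^q(Q)}^{p/(2q)}.$$

**(H)** [11, Theorem 4.4.2]. Let $\Omega\subset\mathbb C^p$ be a bounded pseudoconvex domain and let $\varphi$ be psh on $\Omega$. If $G$ is a $\bar\partial$-closed $(0,1)$-form with $\int|G|^2e^{-\varphi}<\infty$, then $\bar\partial U=G$ has a solution with
$$\int_\Omega|U|^2e^{-\varphi}\le M\int_\Omega|G|^2e^{-\varphi},$$
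where $M$ depends only on $\Omega$.

### 2.2 Bayesian setting

The prior is $\mathcal N(0,\tau^2\mathcal C_0)$, and $\eta\sim\mathcal N(0,\mathcal C_1)$ is independent of $u$. The data (1.1) are a distribution on $\omega$.

Let $P$ be the orthogonal projection of $H$ onto the closure of $\mathcal C_1^{1/2}C_c^\infty(\omega)$, and put $\mathcal G=P\mathcal C_1^{-1/2}\mathcal L$. Testing (1.1) against $C_c^\infty(\omega)$ shows that it is equivalent to observing $\mathcal Gu$ in white noise of level $n^{-1/2}$ on the range of $P$. We denote this observation by $d$ as well. For smooth $f$ define

$$|f|_\omega=\|P\mathcal C_1^{-1/2}f\|=\sup\big\{|\langle f,\phi\rangle|:\phi\in C_c^\infty(\omega),\ \|\mathcal C_1^{1/2}\phi\|\le1\big\},$$

so that $\|\mathcal Gu\|=|\mathcal Lu|_\omega$. Set

$$\lambda=\frac1{n\tau^2}=e^{-2N},\qquad\mathcal K=\mathcal G\mathcal C_0^{1/2},\qquad\mathcal R=(I+\lambda^{-1}\mathcal K^*\mathcal K)^{-1}.$$

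By Gaussian conjugacy [20], the posterior is $\mu^d=\mathcal N(m,\mathcal C)$ with

$$\mathcal C=\tau^2\mathcal C_0^{1/2}\mathcal R\,\mathcal C_0^{1/2},\qquad m=\lambda^{-1}\mathcal C_0^{1/2}\mathcal R\mathcal K^*d.\tag{2.1}$$

If $u$ generates the data, then

$$m-u=-\mathcal Bu+Z,\qquad\mathcal B=I-\lambda^{-1}\mathcal C_0^{1/2}\mathcal R\mathcal K^*\mathcal G,\qquad\mathcal B\mathcal C_0^{1/2}=\mathcal C_0^{1/2}\mathcal R.\tag{2.2}$$

Here $Z$ is centred Gaussian, with covariance $\tau^2\mathcal C_0^{1/2}\mathcal R(I-\mathcal R)\mathcal C_0^{1/2}\le\mathcal C$.

Informally, $\mathcal R$ annihilates what the data reveal and preserves what they hide. To use this, let

$$\mathcal U=\{v\in H:\|v\|\le1,\ \|\mathcal Kv\|\le e^{-N}\}.$$

By the spectral theorem, the self-adjoint operator $\mathcal R$ maps the unit ball into $\mathcal U$, and $\|(I-\mathcal R)v\|\le e^N\|\mathcal Kv\|$. Hence, for every $g\in H$,

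$$\|\mathcal Rg\|\le\sup_{v\in\mathcal U}|\langle v,g\rangle|,\qquad\|(I-\mathcal R)g\|\le\inf_{v\in H}\big(\|g-v\|+e^N\|\mathcal Kv\|\big).\tag{2.3}$$

### 2.3 Model assumptions and the resolution function

**Assumption 2.1.** The operators $\mathcal L,\mathcal C_0,\mathcal C_1$ have eigenfunctions $e_j$, with eigenvalues $l_j=l_{-j}>0$, $[j]^{-2\alpha}$ and $[j]^{-2\beta}$ respectively, and

$$l_j\sim L|j|^{\nu}\exp(-s|j|^b)\qquad(|j|\to\infty).$$

Here $L,s,b>0$, $\nu\in\mathbb R$, $\alpha>p/2$ and $\beta\ge0$. The window $\omega$ is open and non-empty. There is an open parallelepiped $Q_0$ such that every point of $E=\overline\omega$ lies in the closure of a congruent copy of $Q_0$ contained in $\omega$.

This assumption is in force throughout. Every window with Lipschitz boundary satisfies it. Limits are taken as $\lambda\to0$, and we put

$$J=(N/s)^{1/b},\qquad a_j=[j]^{-\alpha}l_je^{s|j|^b}\sim L|j|^{\nu-\alpha}.$$

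Thus $\mathcal L\mathcal C_0^{1/2}e_j=a_je^{-s|j|^b}e_j$. The definition of $|\cdot|_\omega$ gives

$$\|f\|_{L^2(\omega)}\le|f|_\omega\le\|\chi f\|_\beta\quad\text{for every smooth }\chi\text{ equal to }1\text{ on }\omega.\tag{2.4}$$

For $b\ge1$ and every $q$ we also have

$$\sum_{|j|>2J}[j]^qe^{-s|j|^b}\le e^{-3N/2}\sum_j[j]^qe^{-s|j|^b/4}\le Me^{-3N/2}.\tag{2.5}$$

Let $D=\{z\in\mathbb C^p:|y|<s\}$. Call a psh function on $D$ *admissible* if it is at most $0$ on $D$ and at most $-1$ on $E$. It need not be periodic. The relative extremal function [12] is

$$h(z)=\sup\{v(z):v\text{ admissible}\}.$$

For $b=1$ we define the *resolution function* by

$$\kappa(x,\theta)=\lim_{r\uparrow s}\frac{-h(x-ir\theta)}{1-r/s},\qquad(x,\theta)\in\mathbb T\times S.\tag{2.6}$$

By Lemma 4.5 the limit is uniform, and $\kappa$ is continuous with values in $(0,1]$. When $p=1$, the function $-h$ is the harmonic measure of $E$ in $D\setminus E$. For $b>1$ we set $\kappa\equiv1$. In both cases let

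$$V_x=\{t\theta:\theta\in S,\ 0\le t<\kappa(x,\theta)\},\qquad\kappa_*=\min\kappa.$$

**Remark 2.2.** The condition $\alpha>p/2$ makes the prior a measure on $H$. The operators $\mathcal R,\mathcal B$ and the estimator $m$ are defined for every $\alpha\ge0$. Theorems 3.1 and 4.1 and the lemmas hold in that range, with the same proofs.

## 3 Local Characterization of the Posterior

For $x\in\mathbb T$ and a compactly supported Riemann integrable function $\psi$ on $\mathbb R^p$, define the wave packet

$$g_{x,\psi}=J^{-p/2}\sum_j\psi(j/J)\,e^{-ij\cdot x}e_j.$$

Its norm does not depend on $x$ and tends to $\|\psi\|_{L^2(\mathbb R^p)}$. Our main result says that, on such packets, $\mathcal R$ acts by deleting the frequencies in $JV_x$.

**Theorem 3.1 (Local cut-off).** *Let $b\ge1$, and let $\psi_x$ equal $0$ on $V_x$ and $\psi$ elsewhere. Then*

$$\sup_{x\in\mathbb T}\|\mathcal Rg_{x,\psi}-g_{x,\psi_x}\|\to0.$$

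*Proof.* Fix $x_0\in\mathbb T$ and $\xi_0\notin\{0\}\cup\partial V_{x_0}$. We shall find a neighbourhood $X$ of $x_0$, and a neighbourhood $\Xi$ of $\xi_0$ relatively compact in $\mathbb R^p\setminus\{0\}$, with the following property. For each $\psi\in C_c^\infty(\Xi)$, and uniformly in $x\in X$, the packet $g=g_{x,\psi}$ satisfies:

**(a)** if $\xi_0\in V_{x_0}$, then $\sup_{v\in\mathcal U}|\langle v,g\rangle|\to0$;

**(b)** if $\xi_0\notin V_{x_0}$, then for some constant $A$ there are $v=\Pi_{AJ}v$ with $\|v-g\|\to0$ and $e^N\|\mathcal Kv\|\to0$.

These statements imply the theorem. By (2.3), a partition of unity and the continuity of $\kappa$, they give the asserted convergence, uniformly for $x$ near $x_0$, whenever $\psi$ is smooth with compact support disjoint from $\{0\}\cup\partial V_{x_0}$. That closed set is null, so a general $\psi$ lies within $\varepsilon$ of such a function in $L^2$. The upper limit of the error is then at most $2\varepsilon$, uniformly near $x_0$. Compactness of $\mathbb T$ finishes the reduction.

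*Step 1: $b>1$.* Statement (a) follows from Lemma 4.6(ii). For (b), choose $\Xi\subset\{|\xi|\ge k\}$ with $k>1$, and take $v=g$. By (2.4), $\|\mathcal Kg\|$ is at most a power of $J$ times $e^{-k^bN}$, which suffices.

From now on $b=1$, so that $N=sJ$. Put $z_0=x_0-is\hat\xi_0\in\partial D$ and $\kappa_0=\kappa(x_0,\hat\xi_0)$. Distances are taken modulo periods. By Lemma 4.5,

$$\frac{-Nh(z)}{J(s-|y|)}=\frac{-h(z)}{1-|y|/s}\to\kappa_0\qquad\text{as }z\to z_0\text{ in }D.\tag{3.1}$$

*Step 2: proof of (a).* Choose $k_1,k_2$ and $\varepsilon>0$ with $|\xi_0|<k_1<k_2<(1-\varepsilon)\kappa_0$. For $v\in\mathcal U$ let $f=\Pi_{2J}\mathcal L\mathcal C_0^{1/2}v$. By Lemma 4.6(i) and (3.1), there are $q_0$ and $\rho>0$ such that on $D$

$$|f(z)|\le J^{q_0},\qquad\text{and}\qquad|f(z)|\le J^{q_0}e^{-k_2J(s-|y|)}\ \text{ if }|z-z_0|<2\rho.\tag{3.2}$$

Take $X,\Xi$ so small that $|\xi|\le k_1$ and $|x-is\hat\xi-z_0|\le\rho/2$ on $X\times\Xi$. Put $\phi(\xi)=|\xi|^{\alpha-\nu}\psi(\xi)$ and

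$$\Sigma=\sum_j\overline{\phi(j/J)}\,e^{ij\cdot x}a_jv_j.$$

The asymptotics of $a_j$ and the Cauchy–Schwarz inequality give

$$\langle v,g\rangle=L^{-1}J^{\alpha-\nu-p/2}\,\Sigma+o(1).$$

It therefore suffices to prove that $\Sigma=O(J^{-\infty})$. We do so by writing $\Sigma$ as an integral of $f$ close to $\partial D$.

Fix $B>0$ and set $\delta=BJ^{-1}\ln J$ and $r=s-\delta$. Let

$$\Gamma(t)=\int_Se^{-t(1-\theta_1)}\,d\theta.$$

For $t\ge1$ we have $\Gamma(t)\asymp t^{-(p-1)/2}$. Differentiation under the integral gives $|\Gamma^{(q)}(t)|\le M_qt^{-q}\Gamma(t/2)$. Hence the functions

$$\phi_J(\xi)=\phi(\xi)\,\frac{\Gamma(2rJ)}{\Gamma(2rJ|\xi|)}$$

have derivatives of each order bounded uniformly in $J$. Define

$$W(z)=\sum_j\phi_J(j/J)\,e^{-(s-2\delta)|j|}e^{ij\cdot(z-x)}.$$

For the indices in this sum, $f_j=a_jv_je^{-s|j|}$. Since $\int_Se^{-2rj\cdot\theta}d\theta=e^{2r|j|}\Gamma(2r|j|)$, Parseval's identity yields

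$$\Gamma(2rJ)\,\Sigma=\int_S\int_{\mathbb T}f(x'+ir\theta)\,\overline{W(x'+ir\theta)}\,dx'\,d\theta.\tag{3.3}$$

Consider a point $z$ with $|y|=r$. If $|z-z_0|<2\rho$, termwise estimation gives $|W(z)|\le MJ^{p+Bk_1}$, and (3.2) gives $|f(z)|\le J^{q_0-Bk_2}$. Otherwise, for large $J$, the point $z$ is at distance at least $\rho$ from all the points $x-i(s-2\delta)\hat\xi$ with $\xi\in\Xi$. Lemma 4.7 then gives $|W(z)|\le M_qJ^{Bk_1-q}$ for every $q$. Thus

$$\Gamma(2rJ)\,|\Sigma|\le MJ^{q_0+p-B(k_2-k_1)}+O(J^{-\infty}).$$

Since $B$ is arbitrary, (a) follows.

*Step 3: proof of (b).* Choose $k_1$ and $\varepsilon>0$ with $(1+\varepsilon)\kappa_0<k_1<|\xi_0|$. Let $\varphi=2(1+\varepsilon)Nh$, which is psh and non-positive. By (3.1) there is $0<\rho<\min(s,1)/3$ such that

$$e^{-\varphi(z)}\le e^{2k_1J(s-|y|)}\qquad\text{for }z\in D,\ |z-z_0|<2\rho.\tag{3.4}$$

Take $X,\Xi$ and $A\ge2$ such that $k_1\le|\xi|\le A$ and $|x-is\hat\xi-z_0|\le\rho/2$ on $X\times\Xi$. This time put $\phi(\xi)=|\xi|^{\nu-\alpha}\psi(\xi)$ and

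$$W(z)=\sum_j\phi(j/J)\,e^{-s|j|}e^{ij\cdot(z-x)}.$$

Lemma 4.7 gives, for every $q$,

$$|W(z)|\le M_qJ^{-q}e^{-k_1J(s-|y|)}\qquad\text{for }z\in D,\ |z-z_0|\ge\rho.\tag{3.5}$$

We now modify $W$ slightly so that it becomes very small near $E$. Let $\chi$ be a smooth periodic cut-off, equal to $1$ for $|z-z_0|\le\rho$ and supported in $|z-z_0|<2\rho$.

The map $z\mapsto(e^{iz_1},\dots,e^{iz_p})$ identifies $D/2\pi\mathbb Z^p$ with a bounded domain in $\mathbb C^p$, and its derivative and inverse derivative are bounded. This domain is pseudoconvex, because $-\ln(s^2-|y|^2)$ is a psh exhaustion. Apply (H) to $\bar\partial(\chi W)=W\bar\partial\chi$. By (3.4) and (3.5), we obtain a periodic $U$ such that $F=\chi W-U$ is holomorphic and

$$\int|U|^2e^{-\varphi}\le M\int|W\bar\partial\chi|^2e^{-\varphi}=O(J^{-\infty}).\tag{3.6}$$

The integrals here and below are over one period.

Since $e^{-\varphi}\ge1$, (3.5) and (3.6) give $\int|F-W|^2=O(J^{-\infty})$. Also

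$$\int_{|y|<s}e^{-2j\cdot y}\,dy\ge M^{-1}[j]^{-p}e^{2s|j|},$$

as one sees by integrating over a ball of radius $s/(2[j])$ internally tangent at $-s\hat\jmath$. Parseval's identity therefore shows that, uniformly in $j$,

$$\big|e^{s|j|}F_j-\phi(j/J)e^{-ij\cdot x}\big|\le[j]^{p/2}\,O(J^{-\infty}).\tag{3.7}$$

The set $\{(1+\varepsilon)h<-1,\ |y|<s/3\}$ is a fixed complex neighbourhood of $E$. On it $F=-U$ and $e^{-\varphi}\ge e^{2N}$. By (3.6), Cauchy's estimates and (2.4),

$$|F|_\omega=e^{-N}O(J^{-\infty}).\tag{3.8}$$

Define $v_j=LJ^{\nu-\alpha-p/2}e^{s|j|}F_j/a_j$ for $|j|\le AJ$, and $v_j=0$ otherwise. By (3.7) and the asymptotics of $a_j$, we have $\|v-g\|\to0$. Moreover

$$\|\mathcal Kv\|=LJ^{\nu-\alpha-p/2}\,|\Pi_{AJ}F|_\omega.$$

By (3.7) and (2.5), $\|F-\Pi_{AJ}F\|_\beta\le Me^{-3N/2}$. Together with (3.8) this gives $e^N\|\mathcal Kv\|\to0$, which proves (b). ∎

We next apply this to point values. Let $C(x,x')$ be the posterior covariance of $u(x)$ and $u(x')$.

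**Theorem 3.2 (Covariance and mean).** *Let $b\ge1$. Uniformly in $x,x'\in\mathbb T$,*

$$C(x,x')=\tau^2\sum_{j\notin JV_x}|j|^{-2\alpha}e^{ij\cdot(x'-x)}+o(\tau^2J^{p-2\alpha}),\tag{3.9}$$

*and, under the joint law of $(u,d)$,*

$$\mathbb E\Big|m(x)-\sum_{j\in JV_x}u_je^{ij\cdot x}\Big|^2=o(\tau^2J^{p-2\alpha}).\tag{3.10}$$

*In particular, (1.2) holds uniformly in $x$. Under the posterior, the field*

$$t\mapsto\tau^{-1}J^{\alpha-p/2}(u-m)(x+t/J)$$

*converges in finite-dimensional distributions to the centred stationary Gaussian field on $\mathbb R^p$ with spectral density $|\xi|^{-2\alpha}\mathbf 1\{\xi\notin V_x\}$.*

*Proof.* Let $w_x=\sum_j[j]^{-\alpha}e^{-ij\cdot x}e_j$, so that $C(x,x')=\tau^2\langle\mathcal Rw_x,w_{x'}\rangle$. Let $w_x'$ be the part of this sum with $|j|>\kappa_*J/2$, and let $w_x''$ be the part with $j\notin JV_x$. Write $\rho_J=J^{p/2-\alpha}$. Then $\|w_x'\|\le M\rho_J$, and Lemma 4.6(ii) gives $\|\mathcal R(w_x-w_x')\|=O(J^{-\infty})$.

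For $A>1$ we have $\Pi_{AJ}w_x'=\rho_Jg_{x,\psi}$, where $\psi(\xi)=|\xi|^{-\alpha}\mathbf 1\{\kappa_*/2<|\xi|\le A\}$. The rest of $w_x'$ has norm at most $MA^{p/2-\alpha}\rho_J$. Applying Theorem 3.1 and then letting $A\to\infty$, we obtain

$$\sup_x\|\mathcal Rw_x-w_x''\|=o(\rho_J).\tag{3.11}$$

Since $\mathcal R$ is self-adjoint,

$$\langle\mathcal Rw_x,w_{x'}\rangle=\langle\mathcal Rw_x,w'_{x'}\rangle+O(J^{-\infty})=\langle w_x'',w'_{x'}\rangle+o(\rho_J^2).$$

This is (3.9).

By (2.2), the left side of (3.10) equals

$$\tau^2\|w_x''-\mathcal Rw_x\|^2+\tau^2\big(\langle\mathcal Rw_x,w_x\rangle-\|\mathcal Rw_x\|^2\big).$$

Both quantities in the last bracket are $\|w_x''\|^2+o(\rho_J^2)$. Hence (3.10) follows from (3.11).

The remaining assertions follow by passing to the limit in the Riemann sums (3.9). The passage is uniform in $x$, because $(1-\varepsilon)V_{x_0}\subset V_x\subset(1+\varepsilon)V_{x_0}$ for $x$ near $x_0$. ∎

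The restriction to $b\ge1$ is necessary.

**Proposition 3.3.** *Let $b<1$ and $x\notin E$. There is a smooth real $u^0$ with $\mathcal Lu^0=0$ on $\omega$ and $u^0(x)>0$. Consequently $u$ is not identifiable, and for all $n$ and $\tau$,*

$$C(x,x)\ge\tau^2\,u^0(x)^2/\|u^0\|_\alpha^2.$$

*Proof.* Fix $b<b'<1$. Take a non-zero, real, even Gevrey bump function $\phi$ with $|\phi_j|\le M\exp(-|j|^{b'}/M)$. If its support is small enough, then $(\phi*\phi)(\cdot-x)$ vanishes on $\omega$. Its preimage under $\mathcal L$ is

$$u^0=\sum_jl_j^{-1}\phi_j^2\,e^{-ij\cdot x}e_j,$$

which is smooth and positive at $x$. The vector $\mathcal C_0^{-1/2}u^0$ lies in the kernel of $\mathcal K$, so $\mathcal R$ dominates the orthogonal projection onto it. This gives the bound. ∎

## 4 Posterior Contraction

Now let the data be generated by a fixed $u^\dagger$. As in [2], we measure concentration by the squared posterior contraction

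$$\mathrm{SPC}(u^\dagger)=\mathbb E\int\|u-u^\dagger\|^2\,\mu^d(du).$$

By Markov's inequality, its square root is a contraction rate. From (2.2),

$$\mathbb E\|m-u^\dagger\|^2\le\mathrm{SPC}(u^\dagger)\le\|\mathcal Bu^\dagger\|^2+2\operatorname{Tr}\mathcal C.\tag{4.1}$$

We treat the two terms on the right in turn.

**Theorem 4.1 (Bias).** *Let $b\ge1$ and $\gamma>0$. Then $\|\mathcal B\|_{H^\gamma\to H}\le MJ^{-\gamma}$ for large $J$. If $\gamma\ge\alpha$, then*

$$\|\mathcal B\|_{H^\gamma\to H}\le(1+o(1))(\kappa_*J)^{-\gamma}.$$

*Proof.* Let $\|u\|_\gamma\le1$, and suppose first that $\gamma\ge\alpha$. Fix $0<k<\kappa_*$ and put $\Pi^\perp=I-\Pi_{kJ}$. By (2.2) and Lemma 4.6(ii),

$$\|\mathcal Bu\|\le\|\mathcal C_0^{1/2}\Pi^\perp\mathcal R\,\Pi^\perp\mathcal C_0^{-1/2}u\|+O(J^{-\infty})\le(kJ)^{-\alpha}(kJ)^{\alpha-\gamma}+O(J^{-\infty}).$$

Letting $k\uparrow\kappa_*$ gives the claim.

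If $\gamma<\alpha$, write $u'=\Pi_{2J}u$ and $u''=u-u'$. The case just proved gives

$$\|\mathcal Bu'\|\le MJ^{-\alpha}\|u'\|_\alpha\le MJ^{-\gamma}.$$

Since $\|\lambda^{-1}\mathcal R\mathcal K^*\|\le e^N$, it follows from (2.4) and (2.5) that

$$\|\mathcal Bu''\|\le\|u''\|+e^N\|\mathcal Gu''\|\le(2J)^{-\gamma}+Me^{-N/2}.\qquad∎$$

**Theorem 4.2 (Trace of $\mathcal C$).** *For $b\ge1$,*

$$\operatorname{Tr}\mathcal C\sim\frac{\tau^2J^{p-2\alpha}}{2\alpha-p}\int_{\mathbb T}\int_S\kappa(x,\theta)^{p-2\alpha}\,d\theta\,dx.$$

*Proof.* Integrate the uniform estimate (1.2) over $\mathbb T$. ∎

Together with part (b) of the proof of Theorem 3.1, these results determine the best possible accuracy, including its constant.

**Theorem 4.3 (Exact rate of contraction).** *Let $b\ge1$ and $\gamma,R>0$, and put*

$$\epsilon_n=R\,\kappa_*^{-\gamma}\Big(\frac{\ln n}{2s}\Big)^{-\gamma/b},\qquad\bar\tau_n=(\ln n)^{(\alpha-\gamma-p/2)/b}.$$

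*All suprema below are over $\|u^\dagger\|_\gamma\le R$.*

*(i) The minimax risk over all estimators satisfies $\inf_{\hat u}\sup\mathbb E\|\hat u-u^\dagger\|^2\sim\epsilon_n^2$.*

*(ii) If $n^{-1/2+\sigma}\le\tau(n)\le M\bar\tau_n$ for some $\sigma>0$, then $\sup\mathrm{SPC}=O(\epsilon_n^2)$.*

*(iii) If $\gamma\ge\alpha$, $\tau(n)=o(\bar\tau_n)$ and $\ln\tau(n)=o(\ln n)$, then $\sup\mathrm{SPC}\sim\epsilon_n^2$. The choice $\tau(n)=\exp(-\sqrt{\ln n})$ achieves this for all $\gamma\ge\alpha$ and all $R$ simultaneously.*

*Proof.* We begin with the lower bound in (i). This statement does not involve the prior, so by Remark 2.2 we may take $\alpha=0$ and $\tau=1$. Then $\mathcal K=\mathcal G$ and $e^N=\sqrt n$.

Fix $k>\kappa_*$, and let $\kappa$ attain its minimum at $(x_0,\theta_0)$. Choose $\xi_0$ in the direction $\theta_0$ with $\kappa_*<|\xi_0|<k$. Apply (b) with $x=x_0$ and a non-zero $\psi$ supported in $\{|\xi|<k,\ \xi\cdot\theta_0>0\}$. Then $\|\operatorname{Re}g\|^2=\frac12\|g\|^2$ has a positive limit, and

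$$\|\operatorname{Re}v\|=\|\operatorname{Re}g\|+o(1),\qquad\|\operatorname{Re}v\|_\gamma\le(kJ)^\gamma\|\operatorname{Re}g\|+o\big((AJ)^\gamma\big).$$

Put $u^0=R\operatorname{Re}v/\|\operatorname{Re}v\|_\gamma$. Since $\mathcal G$ commutes with complex conjugation,

$$\|u^0\|_\gamma=R,\qquad\|u^0\|\ge(1-o(1))R(kJ)^{-\gamma},\qquad\sqrt n\,\|\mathcal Gu^0\|\to0.\tag{4.2}$$

The laws of the data under $u^0$ and $-u^0$ therefore have total variation distance tending to zero. Every estimator satisfies $\|\hat u-u^0\|^2+\|\hat u+u^0\|^2\ge2\|u^0\|^2$. Hence its risk at one of these two points is at least $(1-o(1))\|u^0\|^2$. Letting $k\downarrow\kappa_*$ proves the lower bound.

For the upper bound in (i), use the estimator $m$ with $\alpha=0$ and $\tau=\exp(-\sqrt{\ln n})$. Then $J\sim(\ln n/2s)^{1/b}$, and Theorem 4.1 bounds the squared bias by $(1+o(1))\epsilon_n^2$. By (2.5), the variance satisfies

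$$\mathbb E\|Z\|^2\le\tau^2\operatorname{Tr}(I-\mathcal R)\le\tau^2\sum_j\min\big(1,e^{2N}\|\mathcal Ke_j\|^2\big)\le M\tau^2J^p=o(\epsilon_n^2).$$

In (ii) we have $J\asymp(\ln n)^{1/b}$, and Theorem 4.2 gives $\operatorname{Tr}\mathcal C=O(\epsilon_n^2)$. In (iii) we have $J\sim(\ln n/2s)^{1/b}$ and $\operatorname{Tr}\mathcal C=o(\epsilon_n^2)$. Both claims now follow from (4.1), Theorem 4.1 and (i). ∎

**Remark 4.4.**

i) The noise regularity $\beta$ affects none of the constants. For $b>1$, neither does the window. For $b=1$, Lemma 4.5 gives $\kappa_*<1$ whenever $E\ne\mathbb T$. Restricting the data to $\omega$ then has the same effect on the minimax risk as replacing $n$ by $n^{\kappa_*}$.

ii) With full data, a smaller $s$ always improves the constant. With a window and $b=1$ this fails. Let $\Delta=\max_x\operatorname{dist}(x,E)>0$. We have $\epsilon_n=R\,(2s/(\kappa_*\ln n))^\gamma$, and Lemma 4.5 gives

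$$\frac s{\kappa_*}\ge\max\Big(s,\ \frac s3\,e^{\Delta/(3s)}\Big).$$

The constant thus diverges both as $s\to\infty$ and as $s\to0$. Some smoothing is needed to carry information into the window.

iii) The dependence on direction does occur. Let $b=1$, $p=2$, and let $\omega$ be the strip $\{x_1\in I\}$, where $I$ is an interval of length less than $2\pi$. Fix $x\in\omega$. For $\theta=(0,1)$ the line $x+\mathbb R\theta$ lies in $E$, and the three-lines theorem gives $\kappa(x,\theta)=1$. For $\theta=(1,0)$, note that the one-dimensional extremal function $h_I(z_1)$ is admissible. Hopf's lemma, applied to $h_I+1-|y_1|/s$, then gives $\kappa(x,\theta)<1$. So resolution is lost even inside the window, but not in the direction parallel to its edges.

iv) When $\gamma<\alpha$ we have shown that the posterior attains the minimax order. We do not claim that it attains the minimax constant.

It remains to prove the three lemmas used above.

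**Lemma 4.5.** *The function $h$ is periodic, continuous and psh, and equals $-1$ on $E$. For some $c\in(0,1]$,*

$$c\,(1-|y|/s)\le-h(z)\le1-|y|/s.\tag{4.3}$$

*The limit (2.6) exists uniformly. It is continuous and even in $\theta$, with values in $[c,1]$. For $x\notin E$ it satisfies*

$$\kappa(x,\theta)<1\qquad\text{and}\qquad\kappa(x,\theta)\le3\exp\Big(-\frac{\operatorname{dist}(x,E)}{3s}\Big).$$

*Proof.* Write $z=x+iy$. For $\zeta\in\mathbb C^p$, let $\Delta_\zeta v(z)$ denote the Laplacian at $t=0$ of the function $\mathbb C\ni t\mapsto v(z+t\zeta)$.

*Step 1: behaviour near $E$.* Each $x_0\in E$ is a vertex of a parallelepiped

$$\Big\{x_0+\sum_it_i\mathbf b_i:t\in[0,1]^p\Big\}\subset E.$$

Up to signs and an isometry, its edges $\mathbf b_i$ can be taken to be a fixed small multiple of those of $Q_0$, with $\sum|\mathbf b_i|<s/2$. Let $\varpi$ be the harmonic measure of $[0,1]$ in the disc of radius $2$ about the origin. It is continuous and equals $1$ on $[0,1]$. For admissible $v$, the maximum principle applied in one variable at a time gives

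$$v\Big(x_0+\sum_it_i\mathbf b_i\Big)\le-\prod_i\varpi(t_i)\qquad(t_i\in\mathbb C,\ |t_i|<2).$$

Hence there is a non-decreasing function $\Lambda:[0,\infty)\to[0,1]$ with $\Lambda(0+)=0$ such that

$$h(z)\le-1+\Lambda(\operatorname{dist}(z,E)).\tag{4.4}$$

The upper semicontinuous regularization of $h$ is psh, and by (4.4) it is admissible. It therefore equals $h$. Periodicity and the symmetry $h(\bar z)=h(z)$ follow from the definition.

The function $|y|/s-1$ is admissible. This gives the right inequality in (4.3), and shows that $h=-1$ on $E$. By the maximum principle $h<0$, so semicontinuity and periodicity give $h\le-c$ on $\mathbb R^p$ for some $c>0$. The three-lines theorem for $t\mapsto h(x+t\theta)$ on $0<\operatorname{Im}t<s$ gives the left inequality.

*Step 2: a barrier.* Put

$$\Theta(x)=\exp\Big(\frac{\sqrt{s^2+|x|^2}}{3s}\Big),\qquad\Psi(z)=\Big(\frac{|y|^2}{s^2}-1\Big)\Theta(x).$$

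We have $|\nabla\Theta|\le\Theta/(3s)$ and $\nabla^2\Theta\le\frac4{9s^2}\Theta\,I$. The product rule gives, on $D$,

$$s^2\Delta_\zeta\Psi\ge\Big(2-\frac43-\frac49\Big)\Theta\,|\zeta|^2\ge0.$$

So $\Psi$ is psh and negative. For each $x_0$, the function $e^{-\operatorname{dist}(x_0,E)/(3s)}\Psi(z-x_0)$ is admissible. Since $2e^{1/3}<3$, this gives the exponential bound for the quotient in (2.6), for every $r$.

*Step 3: equicontinuity.* Fix $\varepsilon>0$. Let $T$ be a complex affine map with $T(D)\subset D$. We claim that, if the coefficients of $T$ are close enough to those of the identity, then

$$h\circ T+\varepsilon\Psi\le h.\tag{4.5}$$

Indeed, by (4.4), the left side at $x\in E$ is at most $-1+\Lambda(|Tx-x|)-\varepsilon\Theta(x)$. This is at most $-1$ wherever $\varepsilon\Theta\ge1$. It is also at most $-1$ on the remaining bounded set, once $T$ is close to the identity. So the left side of (4.5) is admissible, which proves the claim.

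For nearby points $z,z'\in D$, take

$$T\zeta=\zeta+t(z-\zeta)+z'-z,\qquad t=\frac{|z'-z|}{s-|\operatorname{Im}z|}.$$

This map sends $D$ into $D$ and $z$ to $z'$. Applying (4.5), and then exchanging $z$ and $z'$, shows that $h$ is continuous.

Next let $\kappa_r(x,\theta)$ denote the quotient in (2.6). For $x$ in a bounded set and $(x',\theta')$ near $(x,\theta)$, take $T\zeta=x'+O(\zeta-x)$, where $O$ is a small rotation carrying $\theta$ to $\theta'$. Then (4.5) gives

$$\kappa_r(x,\theta)\le\kappa_r(x',\theta')+2\varepsilon\Theta(x)\qquad(0<r<s).$$

Thus the family $(\kappa_r)$ is equicontinuous on $\mathbb T\times S$.

*Step 4: convergence.* For a smooth, compactly supported probability density $\chi$ on $\mathbb R$, put

$$G(r)=\int h\big(x+(t-ir)\theta\big)\chi(t)\,dt.$$

Subharmonicity gives $G''\ge-\|\chi''\|_{L^1}$ in the sense of distributions. So $G(r)+M(s-r)^2$ is convex for some $M$, and by (4.3) it is $O(s-r)$. It follows that $G(r)/(s-r)$ has a finite limit as $r\uparrow s$. Equivalently, $\int\kappa_r(x+t\theta,\theta)\chi(t)\,dt$ converges.

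Shrinking the support of $\chi$ to $0$ and using equicontinuity, we see that $\kappa_r(x,\theta)$ converges. Equicontinuity makes the convergence uniform and the limit continuous. Evenness follows from $h(\bar z)=h(z)$.

*Step 5: strict inequality.* After a translation, suppose that $\varrho=\operatorname{dist}(0,E)>0$. Put

$$\ell=\frac{|y|}s-1,\qquad\phi=-\ell-\frac{|x|^2}{\varrho^2},\qquad\mu=\frac{4s^2}{\varrho^2},\qquad v=\ell+\varepsilon(e^{\mu\phi}-1).$$

If $\varepsilon\mu e^\mu\le\frac12$, then $v\le0$ on $D$ and $v\le-1$ on $E$. For $y\ne0$, write $\zeta=\zeta_1\hat y+\zeta'$ with $\zeta'\cdot\hat y=0$. Then

$$\Delta_\zeta v=(1-\varepsilon\mu e^{\mu\phi})\frac{|\zeta'|^2}{s|y|}+\varepsilon\mu e^{\mu\phi}\bigg(\mu\Big|\Big(\frac{i\hat y}s-\frac{2x}{\varrho^2}\Big)\cdot\zeta\Big|^2-\frac{2|\zeta|^2}{\varrho^2}\bigg).$$

The squared modulus multiplying $\mu$ is at least $|\zeta_1|^2/(2s^2)-4|x|^2|\zeta'|^2/\varrho^4$. By the choice of $\mu$, the large bracket is therefore at least $-M(1+|x|^2)|\zeta'|^2$. Since $e^{\mu\phi}(1+|x|^2)$ is bounded, $\Delta_\zeta v\ge0$ for small $\varepsilon$.

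At points with $y=0$, note that $v$ is a smooth function of $(x,|y|)$ with positive derivative in $|y|$. Its mean over a circle of radius $r$ in a complex line exceeds its central value by a positive multiple of $r$, up to $O(r^2)$. Hence $v$ is psh throughout $D$, and so is admissible. Evaluating at $x=0$ gives $\kappa(0,\theta)\le1-\varepsilon\mu$. ∎

**Lemma 4.6.** *Let $b\ge1$. For $v\in\mathcal U$ put $f=\Pi_{2J}\mathcal L\mathcal C_0^{1/2}v$. The following hold uniformly in $v\in\mathcal U$.*

*(i) If $b=1$, there is $q_0$ such that $|f|\le J^{q_0}e^{(1-\varepsilon)Nh}$ on $D$, for each $\varepsilon\in(0,1)$ and all large $J$.*

*(ii) If $0<k<\kappa_*$, then $\|\Pi_{kJ}v\|=O(J^{-\infty})$. Consequently $\|\Pi_{kJ}\mathcal R\|=\|\mathcal R\Pi_{kJ}\|=O(J^{-\infty})$.*

*Proof.* By (2.4) and (2.5), $\|f\|_{L^2(\omega)}\le Me^{-N}$. Each Sobolev norm of $f$ is bounded. Applying (GN), with $q$ large, on the copies of $Q_0$ in $\omega$ gives

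$$A_E:=\sup_E|f|\le M_\varepsilon e^{-(1-\varepsilon)N}\qquad\text{for every }\varepsilon\in(0,1).\tag{4.6}$$

Suppose that $b=1$. On $D$ we have $|f|\le\sum_{|j|\le2J}a_j\le J^{q_0}$ for some $q_0>0$. By (4.6), the function $\ln(J^{-q_0}|f|)/((1-\varepsilon)N)$ is admissible for large $J$. This proves (i).

For (ii), choose $k_2$ and $\varepsilon$ with $k<k_2<(1-\varepsilon)\kappa_*$. By Lemma 4.5 there is a fixed $\delta>0$ such that $(1-\varepsilon)Nh\le-k_2J\delta$ on $|y|=s-\delta$. Compute the $j$th Fourier coefficient of $f$ on the torus $y=-(s-\delta)\hat\jmath$, using any direction if $j=0$. By (i),

$$a_j|v_j|\le J^{q_0}e^{-\delta(k_2J-|j|)}.$$

This is exponentially small in $J$ for $|j|\le kJ$.

Now suppose that $b>1$. Let $A_0=\sup_{\mathbb R^p}|f|$ and $A_1=\sup_D|f|$. Since $f$ has degree at most $2J$, we have $A_1\le e^{MJ}A_0$. If $0<A_E<A_1$, then $\ln(|f|/A_1)/\ln(A_1/A_E)$ is admissible, and (4.3) gives

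$$A_0\le A_1^{1-c}A_E^c.$$

This also holds if $A_E=A_1$, and if $A_E=0$, in which case $f=0$. It follows that $A_0\le e^{MJ/c}A_E$. For $|j|\le kJ$, we conclude from (4.6) that

$$a_j|v_j|\le e^{s|j|^b}A_0\le M_\varepsilon\exp\big(k^bN+MJ/c-(1-\varepsilon)N\big).$$

Take $\varepsilon<1-k^b$. Since $J=o(N)$, this is exponentially small.

The last assertion of (ii) holds because $\mathcal R$ is self-adjoint and maps the unit ball into $\mathcal U$. ∎

**Lemma 4.7.** *Let $K\subset\mathbb R^p\setminus\{0\}$ be compact. Let $\phi_J$ be smooth functions supported in $K$, with derivatives of each order bounded uniformly in $J$. Let $x\in\mathbb T$, $0\le t\le s$ and $\rho>0$. Suppose that $z\in D$ has distance at least $\rho$, modulo periods, from $\{x-it\hat\xi:\xi\in K\}$. Then for every $q$ and all $J\ge1$,*

$$\Big|\sum_j\phi_J(j/J)\,e^{-t|j|}e^{ij\cdot(z-x)}\Big|\le M_qJ^{-q}\max_{\xi\in K}e^{-J(t-|y|)|\xi|},$$

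*where $M_q$ is independent of $J,x,t$ and $z$.*

*Proof.* By Poisson summation, the sum equals

$$J^p\sum_{\ell\in\mathbb Z^p}\int\phi_J(\xi)\,e^{iJ\Phi_\ell(\xi)}\,d\xi,\qquad\Phi_\ell(\xi)=\xi\cdot(z-x+2\pi\ell)+it|\xi|.$$

On $K$ we have $\operatorname{Im}\Phi_\ell\ge(t-|y|)|\xi|$ and

$$|\nabla\Phi_\ell|=|z-x+2\pi\ell+it\hat\xi|\ge\rho_\ell:=\max\big(\rho,\ |\operatorname{Re}z-x+2\pi\ell|\big).$$

The higher derivatives of $\Phi_\ell$ are uniformly bounded on $K$. The operator $(iJ)^{-1}|\nabla\Phi_\ell|^{-2}\,\overline{\nabla\Phi_\ell}\cdot\nabla$ leaves $e^{iJ\Phi_\ell}$ unchanged. Integrating by parts with it $q+p$ times bounds the $\ell$th integral by $M(J\rho_\ell)^{-q-p}$ times the stated maximum. For integers $q\ge1$ these bounds are summable in $\ell$, which gives the result. ∎

## 5 Example

We return to the Helmholtz problem of [2]. For a wave number $0<k<1$, let $v$ solve $\Delta v+k^2v=0$ in $(0,\pi)\times(0,1)$, with

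$$v(0,y)=v(\pi,y)=0,\qquad v_y(x,0)=0,\qquad v(x,1)=u(x).$$

The map $u\mapsto v(\cdot,0)$ has eigenfunctions $\sqrt{2/\pi}\,\sin jx$ and eigenvalues

$$l_j=\frac1{\cosh\sqrt{j^2-k^2}}\sim2e^{-j},$$

so $b=s=1$. The prior has eigenvalues $\tau^2j^{-2\alpha}$ in this basis. We observe $v(\cdot,0)$ in white noise on $(0,a)$ only, where $0<a<\pi$.

This is the odd part of the periodic problem with $p=1$, $\beta=0$ and $\omega=(-a,a)$. All the operators commute with reflection, so the odd and even parts decouple. Allowing for the normalization of the basis, the posterior variance at $x$ is $(C(x,x)-C(x,-x))/(2\pi)$. For $0<x<\pi$, (3.9) and summation by parts show that the second term is negligible. Hence

$$\operatorname{Var}\big(u(x)\mid d\big)\sim\frac{\tau^2}{\pi(2\alpha-1)}\Big(\tfrac12\,\kappa(x)\ln(n\tau^2)\Big)^{1-2\alpha},\tag{5.1}$$

where $\kappa(x)=\kappa(x,\pm1)$.

To compute $\kappa$, let $\wp$ be the Weierstrass function with periods $2\pi$ and $2i$. It maps the rectangle with corners $0,\pi,\pi+i,i$ conformally onto a half-plane. Along the boundary, traversed in that order, it decreases from $+\infty$ to $-\infty$. Put

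$$Q(z)=\frac{\wp(z)-\wp(\pi)}{\wp(z)-\wp(a)},\qquad I_0=\int_0^1\sqrt{Q(iy)}\,dy.$$

The branch of $\sqrt Q$ with $\sqrt{Q(0)}=1$ is imaginary on $(a,\pi)$. It is positive on the rest of the boundary, apart from the points $a$ and $\pi$. Consequently the harmonic function

$$I_0^{-1}\operatorname{Im}\int_0^z\sqrt{Q(t)}\,dt-1$$

equals $-1$ on $(0,a)$, equals $0$ on the top side, and has zero normal derivative on the remaining boundary. By the maximum principle, its extension by even reflections is $h$. Differentiating at the top side gives

$$\kappa(x)=\frac1{I_0}\sqrt{\frac{\wp(\pi)-\wp(x+i)}{\wp(a)-\wp(x+i)}}.\tag{5.2}$$

This function does not depend on the wave number. It is strictly decreasing on $[0,\pi]$, so $\kappa_*=\kappa(\pi)$.

Theorem 4.3 also holds for this problem. Its upper bounds restrict to odd functions. For the lower bound, take $x_0=\pi$ and $\psi$ real, so that $\operatorname{Im}g$ is odd. In (4.2), use the odd component of the imaginary part of the vector given by (b), in place of its real part.

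Suppose, for instance, that half of the side is observed, so that $a=\pi/2$. Evaluating (5.2) gives

$$\kappa(0)\approx0.99,\qquad\kappa(\pi/2)\approx0.71,\qquad\kappa(\pi)\approx0.17.$$

For $\alpha=2$, the value used in the experiment of [2], the limiting posterior variance near the far end is then about $200$ times its value with full data. To match the worst-case accuracy which full data give at inverse noise variance $n$, half of the data require about $n^{5.9}$.
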